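\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
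\DeclareMathOperator{\Law}{Law}

\title{Dimension-Free Sampling by Radon--Wasserstein Particle Schemes\\ at a Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Radon--Wasserstein schemes of Hess-Childs, Slep\v{c}ev and Xu move $n$ interacting particles along one random direction per step and inject no noise. We determine when they sample correctly in high dimensions. With a Gaussian kernel of the recommended bandwidth $b\asymp n^{-1/5}$, there is a critical step size, equal to $4\sqrt2\,b^2$ for the kernel-density scheme and $8\sqrt2\,b^2$ for the regularized scheme. At this step size, in every sufficiently large dimension $d$, the schemes sample every smooth log-Sobolev target to any prescribed Wasserstein accuracy per coordinate, in $O(d)$ steps and with a number of particles independent of $d$. With a calibrated step size, the number of particles and the number of steps per dimension are polynomial in the inverse accuracy. Small step sizes that are not asymptotic to the critical one leave a bias that more particles do not remove, for every target that is not nearly an isotropic Gaussian. In particular, decreasing the step size toward the underlying gradient flow destroys consistency. The reason is that fluctuations of the repulsion make each particle follow a Langevin diffusion, whose temperature is the ratio of the step size to its critical value.
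\end{abstract}

\begin{quote}
\noindent\textbf{AMS MSC 2020 Classes:} 65C35, 65C05, 60J60, 82C22, 49Q22
\end{quote}

\section{Introduction}

Many methods for sampling a density $\pi\propto e^{-U}$ on $\R^d$ discretize a gradient flow of the Kullback--Leibler (KL) divergence. Langevin Monte Carlo does so by adding noise to gradient descent. Interacting-particle methods such as Stein Variational Gradient Descent (SVGD)~\cite{LW} replace the noise by a repulsion between $n$ particles. Their weak point is the dimension: the repulsion has to stand in for the score of a $d$-dimensional density, and for SVGD the variance collapses when $n$ is small compared with $d$~\cite{Ba}.

Hess-Childs, Slep\v{c}ev and Xu~\cite{HSX} proposed to avoid this by using only one-dimensional projections. In their Kernel-Density Radon--Wasserstein (KDRW) scheme, one draws a uniform direction $\theta_m\in\Sph^{d-1}$, sets $p_i=\theta_m\cdot x^i_m$, and updates
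\begin{equation}\label{eq:intro}
x^i_{m+1}=x^i_m-\tau\,\theta_m\,\frac{\sum_j k'(p_i-p_j)+\sum_j k(p_i-p_j)\,\theta_m\cdot\nabla U(x^j_m)}{\sum_j k(p_i-p_j)+n\eps},
\end{equation}
where $k$ is a Gaussian density of bandwidth $b$. The Regularized Radon--Wasserstein (RRW) scheme convolves the scalar velocity once more with $k$. In experiments both work with as few as $256$ particles in dimension $2048$. The theory in~\cite{HSX} compares the schemes with continuum flows on bounded time intervals, and proves that the RRW flow converges to $\pi$, without a rate. It leaves open the question that motivated the construction: can these schemes sample a general high-dimensional target with a number of particles that does not grow with the dimension?

We show that they can, and that the answer depends on the step size. Set
\begin{equation}\label{eq:critical}
\tau_c:=\begin{cases}4\sqrt2\,b^2&\text{for KDRW},\\ 8\sqrt2\,b^2&\text{for RRW},\end{cases}
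\qquad\qquad T:=\frac{\tau}{\tau_c}.
\end{equation}
Consider targets that satisfy a log-Sobolev inequality and whose potential has bounded Hessian. No convexity or product structure is assumed. If $T=1$, then for every $\delta>0$ there are $n$ and $t$ such that, in all sufficiently large dimensions,
\[
\W\big(\Law(x^1_m,\dots,x^n_m),\,\pi^{\otimes n}\big)\le\delta\sqrt{nd}\qquad\text{after } m=\lfloor td\rfloor\text{ steps}.
\]
A small correction to $\tau_c$ makes $n$ and $t$ polynomial in $1/\delta$. Conversely, if $T$ stays away from $1$, then a bias remains however large $n$ is, already for an anisotropic Gaussian. Thus, among constant step sizes $\tau_n\to0$, \emph{the schemes are consistent in high dimensions if and only if $\tau_n/\tau_c\to1$}.

The gradient flow does not explain this. In high dimensions the mean-field part of the velocity can only translate and dilate the cloud of particles. The shape of the cloud is decided by two smaller effects that the continuum limit discards: the weight each particle gives to its own gradient, and the fluctuation of the repulsion from one direction to the next. Together they form a Langevin dynamics at temperature $T$.

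Our results concern the regime $d\gg n$. The dimension must exceed a threshold $d_0$, which is uniform over the class of targets but depends on $n$ and $t$, and we do not prove a polynomial bound on $d_0$. We also make no claim that the schemes are faster than Langevin Monte Carlo.

\subsection{Outline}

Section~\ref{sec:schemes} defines the schemes, derives the temperature formally, and introduces the calibrated step size.

Section~\ref{sec:theory} contains the results. Theorem~\ref{thm:upper} gives convergence at the critical step size, Theorem~\ref{thm:lower} gives the bias at other step sizes, and Corollary~\ref{cor:iff} combines them. Both theorems rest on a diffusion limit as $d\to\infty$ (Subsection~\ref{sec:limit}) and on estimates of its coefficients (Subsection~\ref{sec:coeff}). They are proved in Subsections~\ref{sec:upper} and~\ref{sec:lower}.

Appendix~\ref{app:1d} proves the coefficient estimates, Appendix~\ref{app:entropy} justifies an entropy identity, and Appendix~\ref{app:limit} proves the diffusion limit.

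\subsection{Related work}

The closest work is~\cite{HSX}, whose schemes we analyze with the kernel, bandwidth scaling and regularization used in its experiments. Its dimension-free bound between the scheme and the direction-averaged ODE holds while $m\tau$ stays bounded. We follow the scheme until $m\tau$ is of order $d$, which is the time needed to move every coordinate.

Finite-particle guarantees for repulsive samplers are most developed for SVGD. The rate of Shi and Mackey~\cite{SM} in kernel Stein discrepancy was improved to $n^{-1/2}$ by Banerjee, Balasubramanian and Ghosal~\cite{BBG}. The resulting Wasserstein rates have exponents that deteriorate with $d$; see also~\cite{BBK}. For regularized SVGD, He, Balasubramanian, Banerjee and Ghosal~\cite{HBBG} obtain dimension-independent exponents for the time-averaged one-particle law, assuming a source condition along the trajectory. Banerjee and Kim~\cite{BK} study SVGD with added Langevin noise. We know of no earlier Wasserstein guarantee for a repulsive sampler without injected noise that covers all smooth log-Sobolev targets with a number of particles independent of $d$. We take from~\cite{BBG} the idea of differentiating the entropy of the joint law relative to $\pi^{\otimes n}$. There the self-interaction of the particles is an error term, whereas here it drives the convergence.

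Diffusion limits of algorithms over $O(d)$ steps go back to Roberts, Gelman and Gilks~\cite{RGG} for random walk Metropolis. For online learning they were developed in~\cite{WML,BGJ}, where the step size also survives in the limit. That a step size can act as a temperature is known for stochastic gradient descent~\cite{MHB}, for chaotic gradient descent~\cite{KT}, and for random batch methods~\cite{GLM}. What is particular to~\eqref{eq:intro} is that its denominator makes this temperature independent of position and of the target, so that a single step size is asymptotically exact for all targets. The near-Gaussianity of random projections, which underlies our heuristics, is classical~\cite{DF}.

\subsection{Notation}
\begin{itemize}\addtolength{\itemsep}{-4pt}
\item A configuration is a matrix $X\in\R^{n\times d}$ with rows $x^1,\dots,x^n$ and mean $\bar x$. The matrix $G(X)$ has rows $\nabla U(x^i)$.
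\item $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product, and $\|X\|_d:=\|X\|/\sqrt d$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.
\item $\one\in\R^n$ is the vector of ones, $J:=\one\one^\top/n$, and $P:=I_n-J$. The spread of $X$ is $\hat\sigma(X):=\|PX\|/\sqrt{(n-1)d}$.
\item $\W$ is the quadratic Wasserstein distance, and $\Nor(\mu,\Sigma)$ is a Gaussian law.
\item We abbreviate
\[\ell:=\log n,\qquad \bar a:=\frac{\sqrt\ell}{nb},\qquad \eta:=b\sqrt\ell.\]
\item Except in Theorem~\ref{thm:limit} and Appendix~\ref{app:limit}, the positive constants $c,C,n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $b_0,L,\alpha,R$ introduced below. We always assume $n\ge n_0$.
\end{itemize}

\section{Radon--Wasserstein schemes and their temperature}\label{sec:schemes}

\subsection{The KDRW and RRW schemes}

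Fix $b_0>0$. Throughout,
\[b=b_0n^{-1/5}\qquad\text{and}\qquad 0<\eps\le 1/n,\]
which includes the fixed-bandwidth choices of~\cite[Section 4]{HSX}. Let $\kappa(u):=e^{-u^2/2}$. For $p\in\R^n$ define
\[N(z):=N_0+\sum_{j=1}^n\kappa\Big(\frac{z-p_j}{b}\Big),\qquad N_0:=\sqrt{2\pi}\,bn\eps\le\sqrt{2\pi}\,b.\]
To treat both schemes at once, let $\iota=0$ for KDRW and $\iota=1$ for RRW. With $\zeta\sim\Nor(0,1)$ and $z_i:=p_i+\iota b\zeta$, set
\[
K_{ij}(p):=\E_\zeta\frac{\kappa((z_i-p_j)/b)}{N(z_i)},\qquad r_i(p):=\E_\zeta\frac{N'(z_i)}{N(z_i)},\qquad v(p,s):=K(p)s+r(p).
\]
The functions $K$ and $r$ depend on $p$ only through $Pp$ and are equivariant under permutations. Since $N_0>0$, they are bounded together with each of their derivatives.

\begin{definition}
A \emph{step-size rule} is a bounded Lipschitz function $\tau:[0,\infty)\to(0,\infty)$. The associated scheme starts from a matrix $X_0$ with independent $\Nor(0,1)$ entries and iterates
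\begin{equation}\label{eq:scheme}
X_{m+1}=X_m-\tau(\hat\sigma(X_m))\,v\big(X_m\theta_m,\,G(X_m)\theta_m\big)\,\theta_m^\top,
\end{equation}
where the $\theta_m$ are independent and uniform on $\Sph^{d-1}$.
\end{definition}

For constant $\tau$ these are the two schemes of~\cite[Section 3]{HSX}, with the convolutions evaluated exactly. In particular, $\iota=0$ gives~\eqref{eq:intro}.

\subsection{Formal derivation of the temperature}

This subsection is heuristic and is not used in the proofs. When $d\gg n$, the centered particles are nearly orthogonal, so at each step the projections $p_j$ resemble a fresh i.i.d.\ sample from a Gaussian density $\varphi$. In~\eqref{eq:intro}, the weight $a$ of a particle's own gradient and the variance $\chi$ of the repulsion acting on it are then
\[a\approx\frac{k(0)}{n\varphi(p_i)},\qquad \chi\approx\frac{\|k'\|_{L^2}^2}{n\varphi(p_i)}.\]
They contribute a drift $-(\tau a/d)\nabla U(x^i)$ and a noise of covariance $(\tau^2\chi/d)I_d$ per step. This is a Langevin step at temperature
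\[\frac{\tau\chi}{2a}\approx\frac{\tau\|k'\|_{L^2}^2}{2k(0)}=\frac{\tau}{4\sqrt2\,b^2}.\]
Both $n$ and $\varphi$ have cancelled. For RRW the kernel $k$ is replaced by $k*k$, which doubles $b^2$.

The rest of the velocity is much stronger, but it is affine in $p_i$. It translates and dilates the cloud until the averages of $\nabla U$ and of $(x-\bar x)\cdot\nabla U$ equal $0$ and $d$. Imposing these constraints suggests that a particle has equilibrium law $\rho$ with $\rho^T\propto\pi\,\gamma_\rho^{T-1}$, where $\gamma_\rho$ is the isotropic Gaussian with the mean and total variance of $\rho$. The target solves this equation only if $T=1$ or $\pi=\gamma_\pi$.

\subsection{The calibrated step size}

The cancellation above fails in the tails of $\varphi$, where particles have few neighbors. The following definition corrects for this.

\begin{definition}\label{def:calibrated}
For $\sigma>0$ let $p\sim\Nor(0,\sigma^2I_n)$ and $w:=v(p,p/\sigma^2)$, and set
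\[a_*(\sigma):=\E K_{11}(p),\qquad\chi_*(\sigma):=\E w_1^2,\qquad\tau_*(\sigma):=\frac{2a_*(\sigma)}{\chi_*(\sigma)}.\]
The \emph{calibrated rule} equals $\tau_*$ on $[1/n,n]$ and is extended continuously by constants outside this interval.
\end{definition}

The function $\tau_*$ is smooth and positive. It depends on neither $d$ nor $U$, so it can be tabulated in advance. The next result is proved in Appendix~\ref{app:1d}.

\begin{proposition}\label{prop:tau}
Let $R\ge1$. Uniformly in $\sigma\in[1/R,R]$,
\[a_*\asymp\bar a,\qquad \chi_*\asymp\bar a/b^2,\qquad\tau_*=\tau_c\big(1+O(1/\ell)\big),\qquad|\E p_1w_1|\le C\ell\bar a/b.\]
\end{proposition}

\section{Theoretical Results}\label{sec:theory}

Fix $L\ge2$ and $\alpha\in(0,1]$. We consider the following targets.

\begin{assumption}\label{ass}
The potential $U\in C^2(\R^d)$ satisfies
\begin{enumerate}
\item $-LI_d\preceq\nabla^2U\preceq LI_d$ and $|\nabla U(0)|\le L\sqrt d$;
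\item $\int\log(\rho/\pi)\,d\rho\le\frac1{2\alpha}\int|\nabla\log(\rho/\pi)|^2\,d\rho$ for all probability densities $\rho$.
\end{enumerate}
\end{assumption}

The log-Sobolev inequality passes to $\pi^{\otimes n}$ with the same constant. It implies the Poincar\'e inequality and Talagrand's inequality $\W^2\le\frac2\alpha\mathrm{KL}$~\cite{OV}. It also gives
\[\mathrm{KL}(\Nor(0,I_d)\,|\,\pi)\le H_0d,\qquad H_0:=\frac{(2L+1)^2}{2\alpha},\]
and hence $\int|x|^2d\pi\le Cd$. Let $\mu_\pi$ be the mean of $\pi$ and $\sigma_\pi^2:=\frac1d\int|x-\mu_\pi|^2d\pi\le1/\alpha$. We measure how far $\pi$ is from an isotropic Gaussian by
\begin{equation}\label{eq:J}
\Jc(\pi):=\frac1d\int\Big|\nabla U-\frac{x-\mu_\pi}{\sigma_\pi^2}\Big|^2d\pi=\frac1d\int\Delta U\,d\pi-\frac1{\sigma_\pi^2}.
\end{equation}
The second expression, obtained by integrating by parts, shows that $\Jc(\pi)\le L$ and $\sigma_\pi^2\ge1/L$.

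For a random configuration $X$ with exchangeable rows we use two errors:
\[
\Er(X):=\frac{\W(\Law X,\pi^{\otimes n})}{\sqrt{nd}},\qquad
\Er_1(X):=\frac{\W(\Law x^1,\pi)+\|\bar x-\mu_\pi\|_{L^2}}{\sqrt d}.
\]
Coupling $X$ with an i.i.d.\ sample shows that, for every $1$-Lipschitz map $f$ into a Hilbert space,
\begin{equation}\label{eq:empirical}
\frac1{\sqrt d}\Big\|\frac1n\sum_if(x^i)-\int f\,d\pi\Big\|_{L^2}\le\Er(X)+\frac1{\sqrt{\alpha n}},\qquad\text{and so}\qquad\Er_1\le2\Er+\frac1{\sqrt{\alpha n}}.
\end{equation}
In particular $\Er$ controls the maximum mean discrepancy with Gaussian kernel of bandwidth $\sqrt d$, which is used in~\cite{HSX}. We prove upper bounds for $\Er$ and lower bounds for the weaker error $\Er_1$, which does not require the particles to be independent.

\subsection{Convergence and bias}

\begin{theorem}\label{thm:upper}
There are $c,C,n_0>0$, depending only on $L,\alpha,b_0$, with the following property. For $n\ge n_0$, $t_*>0$ and each step-size rule below, there is $d_0$ such that, for all $d\ge d_0$, all $U$ satisfying Assumption~\ref{ass} and all $m\le t_*d$, the KDRW and RRW schemes satisfy the stated bound.
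\begin{enumerate}[(i)]
\item For the calibrated rule,
\[\Er(X_m)\le C\Big[\exp\Big(-\frac{cm}{n^{6/5}d}\Big)+n^{-1/11}\Big].\]
\item For a constant step size $\tau=T\tau_c$ with $|T-1|\le c$,
\[\Er(X_m)\le C\Big[\exp\Big(-\frac{cm}{n^{6/5}d}\Big)+|T-1|+\frac1{\log n}\Big].\]
\end{enumerate}
\end{theorem}

Thus the calibrated schemes reach accuracy $\delta$ with $n=O(\delta^{-11})$ particles and $O(n^{6/5}d\log(1/\delta))$ steps, each of which uses $n$ directional derivatives of $U$. We have not optimized the exponents. The next theorem shows that the term $|T-1|$ is sharp, and that the bias recurs however long one waits.

\begin{theorem}\label{thm:lower}
There are $c,C,n_0>0$, depending only on $L,\alpha,b_0$, with the following property. For $n\ge n_0$, $t_0\ge0$ and any constant step size $\tau=T\tau_c>0$, there is $d_0$ such that, for all $d\ge d_0$ and all $U$ satisfying Assumption~\ref{ass}, the KDRW and RRW schemes satisfy
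\[
\max_{t_0\le t\le t_0+n^{4/5}/\tau}\Er_1(X_{\lfloor td\rfloor})\ \ge\ c\,\frac{|T-1|}{T+1}\,\Jc(\pi)^{3/2}-C\Big(\sqrt\tau+\frac1{\log n}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Run either scheme with $n$ particles and constant step size $\tau_n$, where $\tau_n\to0$. Then
\[
\lim_{n\to\infty}\ \limsup_{t\to\infty}\ \limsup_{d\to\infty}\ \sup_U\ \Er_1(X_{\lfloor td\rfloor})=0
\qquad\text{if and only if}\qquad\frac{\tau_n}{\tau_c}\to1.
\]
The supremum is over the potentials of Assumption~\ref{ass}. The same holds with $\Er$ in place of $\Er_1$.
\end{corollary}

\begin{remark}
The high-dimensional experiments of~\cite{HSX} use the standard Gaussian, for which $\Jc=0$, and a banana distribution that differs from it in one coordinate, for which $\Jc=O(1/d)$. They are therefore compatible with Theorem~\ref{thm:lower}. By contrast, a Gaussian with variance $1$ in half of the coordinates and $1/2$ in the others has $\Jc=1/6$.
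\end{remark}

\subsection{High-dimensional limit}\label{sec:limit}

Let $\Gamma(X)$ be the $2n\times2n$ Gram matrix of the rows of $X$ and $G(X)$, divided by $d$. Given a positive semidefinite matrix $\Gamma$ of this size, let $(p,s)\sim\Nor(0,\Gamma)$ and $\sigma^2=\E|Pp|^2/(n-1)$. Define the $n\times n$ matrices
\[
A(\Gamma):=\tau(\sigma)\,\E K(p),\qquad B(\Gamma):=\tau(\sigma)\,\E\,\partial_pv(p,s),\qquad S(\Gamma):=\tau(\sigma)\big(\E\, vv^\top\big)^{1/2}.
\]
With $W$ a standard Brownian motion in $\R^{n\times d}$, consider the McKean--Vlasov equation
\begin{equation}\label{eq:MV}
dY_t=-\big[A(\Gamma_t)G(Y_t)+B(\Gamma_t)Y_t\big]dt+S(\Gamma_t)\,dW_t,\qquad\Gamma_t=\E\,\Gamma(Y_t),\qquad Y_0=X_0.
\end{equation}

\begin{theorem}\label{thm:limit}
Fix $n\ge2$, a step-size rule and $t_*>0$. Equation~\eqref{eq:MV} has a unique solution with locally bounded second moment. Its rows are exchangeable and its coefficients are continuous in $t$. For $d\ge n^{3/2}$ it can be coupled with~\eqref{eq:scheme} so that, for $t,t'\le t_*$,
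\[\E\|X_{\lfloor td\rfloor}-Y_t\|_d^2\le C_*d^{-1/3},\qquad\E\|Y_t-Y_{t'}\|_d^2\le C_*|t-t'|,\]
where $C_*$ depends on $n,b_0,\eps,\tau(\cdot),L,t_*$ but not on $d$ or $U$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. This is the only place where $d$ needs to be large. All the estimates on $Y$ below hold in every dimension.

\subsection{Coefficients of the limit equation}\label{sec:coeff}

By exchangeability, the four blocks of $\Gamma_t$ and the matrices $A,B,S$ commute with permutations, so they are linear combinations of $P$ and $J$. Translation invariance gives $B\one=0$. We can therefore write~\eqref{eq:MV} as
\begin{equation}\label{eq:SDE}
dY=-\tau\big[(aP+a_0J)G(Y)+\beta PY\big]dt+\sqrt{2\tau}\,\big(\sqrt\nu\,P+\sqrt{\nu_0}\,J\big)dW,
\end{equation}
where $\tau=\tau(\sigma_t)$ and $a,a_0,\beta,\nu,\nu_0$ are deterministic functions of $t$. They are governed by
\[
\sigma^2:=\frac{\E\|PY\|^2}{(n-1)d},\qquad q:=\frac{\E\ip{PY}{G(Y)}}{(n-1)d},\qquad g:=\frac{\E\|PG(Y)\|^2}{(n-1)d},\qquad h:=\frac{\E\|JG(Y)\|^2}{nd}.
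\]
We set
\[D:=(q-1)^2+h,\qquad T_\sigma:=\tau(\sigma)/\tau_*(\sigma).\]
The defect $D$ measures how far the cloud is from equilibrium under dilations and translations. We call a time $t$ \emph{$R$-regular} if $\sigma_t\ge1/R$ and $\E\|Y_t\|^2\le R^2nd/2$. At such times $\sigma\le R$ and $\E\|G(Y)\|^2\le Cnd$.

\begin{proposition}\label{prop:coeff}
At every $R$-regular time the following hold.
\begin{enumerate}[(a)]
\item $a\asymp\bar a$ and $1/2\le a_0\le1$.
\item $\sigma^2\beta=\omega(q-1)+\beta_1$, where $1/2\le\omega\le2$ and $\beta_1^2\le C\eta\bar a$.
\item $|\sqrt\nu-\sqrt{T_\sigma a}|\le C\big(\eta\sqrt{T_\sigma\bar a}+\sqrt{\tau D}\big)$ and $\nu\ge cT_\sigma\bar a$.
\item $\nu_0\le Cn(\eta T_\sigma\bar a+\tau D)$.
\end{enumerate}
\end{proposition}

Part (c) is the fluctuation--dissipation relation. Parts (a) and (b) say that translations and dilations relax at a rate of order one, while everything else relaxes at the much smaller rate $\bar a$. The proof is in Appendix~\ref{app:1d}.

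\subsection{Convergence at the critical step size}\label{sec:upper}

We use the following standard identity, which is justified in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Let $dZ_t=f_t\,dt+\sqrt{2\Sigma_t}\,dW_t$ on $[0,t_1]$, where $Z_0=X_0$, $f$ is adapted with $\int_0^{t_1}\E\|f_t\|^2dt<\infty$, and $\Sigma_t\in\R^{n\times n}$ is deterministic, continuous and positive definite. Let $\rho_t$ be the law of $Z_t$ and $\psi_t:=\nabla\log(\rho_t/\pi^{\otimes n})$. Then $\int_0^{t_1}\E\|\psi_t(Z_t)\|^2dt<\infty$, the function $H(t):=\mathrm{KL}(\rho_t|\pi^{\otimes n})$ is absolutely continuous, and for almost every $t$
\[H'(t)=\E\ip{\psi_t(Z_t)}{f_t-\Sigma_t\nabla\log\rho_t(Z_t)}.\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Smoothing the mean.} We have no lower bound on $\nu_0$, so we first perturb $Y$ by a small common translation. With $W'$ a Brownian motion independent of $Y$, let
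\[dQ=-\tau Q\,dt+\sqrt{2\tau\bar a}\,J\,dW',\qquad Q_0=0,\qquad Z:=Y+Q.\]
Then $\E\|Q_t\|^2\le\bar ad$ and $PZ=PY$. The process $Z$ is of the type in Lemma~\ref{lem:entropy}, with
\[f=-\tau\big[(aP+a_0J)G(Z)+\beta PZ+e\big],\qquad\Sigma=\tau\big[\nu P+(\nu_0+\bar a)J\big],\]
where $e:=(aP+a_0J)(G(Y)-G(Z))+Q$ satisfies $\E\|e\|^2\le C\bar ad$. Let $\rho,\psi,H$ be as in the lemma. Note that $H(0)\le H_0nd$.

\emph{Bounded entropy implies regularity.} Suppose that $H(t)\le(H_0+1)nd$. By Talagrand's inequality, $\E\|Y_t\|^2\le\E\|Z_t\|^2\le Cnd$. The bound $\nabla^2U\preceq LI_d$ shows that the target density is at most $(L/2\pi)^{d/2}$. Using this for $n-1$ of the particles and computing a Gaussian integral, we find for $\lambda>0$
\[\int e^{-\lambda\|PX\|^2}d\pi^{\otimes n}(X)\le n^{d/2}\Big(\frac L{2\lambda}\Big)^{(n-1)d/2}\le\Big(\frac L\lambda\Big)^{(n-1)d/2}.\]
The Donsker--Varadhan inequality then gives $\lambda\sigma_t^2\ge\frac12\log(\lambda/L)-2(H_0+1)$. Taking $\lambda=Le^{4H_0+6}$ yields $\sigma_t^2\ge1/\lambda$. We can thus fix $R=R(L,\alpha)$ such that $H(t)\le(H_0+1)nd$ implies that $t$ is $R$-regular, with strict inequalities.

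\emph{Dissipation.} Let $\vartheta:=\sup_{\sigma\in[1/R,R]}|T_\sigma-1|$. In case (i) we have $\vartheta=0$. In case (ii), Proposition~\ref{prop:tau} gives $\vartheta\le C(|T-1|+1/\ell)\le1/2$. In both cases $\tau\asymp b^2$ at regular times.

Suppose that all times in $[0,t_1]$ are $R$-regular. Write $G=G(Z)$, so that $\psi=\nabla\log\rho+G$. Lemma~\ref{lem:entropy} gives $H'/\tau=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=-\nu\,\E\|P\psi\|^2+(\nu-a)\,\E\ip{\psi}{PG},\\
I_2&=-\bar a\,\E\|J\psi\|^2-(a_0-\bar a)\,\E\ip{\psi}{JG}-\nu_0\,\E\ip{\psi}{J\nabla\log\rho},\\
I_3&=-\beta\,\E\ip{\psi}{PZ},\qquad\qquad I_4=-\E\ip{\psi}{e}.
\end{align*}
Since $\nu\ge c\bar a$, we have $(\nu-a)^2/\nu\le C(\sqrt\nu-\sqrt a)^2$. Young's inequality, the bound $\E\|G\|^2\le Cnd$ and Proposition~\ref{prop:coeff}(c) give
\[I_1\le-c\bar a\,\E\|P\psi\|^2+Cnd\big[\bar a(\vartheta^2+\eta^2)+\tau D\big].\]
The vector field $JG$ has divergence $\frac1n\sum_i\Delta U(z^i)$, so $|\E\ip{\nabla\log\rho}{JG}|\le Ld$. It follows that
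\[\E\ip{\psi}{J\nabla\log\rho}\ge-Ld,\qquad\E\ip{\psi}{JG}\ge\E\|JG\|^2-Ld\ge\tfrac12ndh-Cd.\]
With Proposition~\ref{prop:coeff}(a) and (d), this yields
\[I_2\le-\bar a\,\E\|J\psi\|^2+nd\big[-ch+C(\eta\bar a+\tau D+1/n)\big].\]
Another integration by parts gives
\[\E\ip{\psi}{PZ}=\E\ip{G(Z)}{PY}-(n-1)d=(n-1)d\big[q-1+O(\sqrt{\bar a/n})\big].\]
By Proposition~\ref{prop:coeff}(b) and Young's inequality,
\[I_3\le nd\big[-c(q-1)^2+C(\eta\bar a+1/n)\big].\]
Finally, $I_4\le c'\bar a\,\E\|\psi\|^2+Cd/c'$ for any $c'>0$.

We add these bounds with $c'$ small. The terms $C\tau D$ are absorbed by $-cD$, because $\tau\le Cb^2$ and $n\ge n_0$. Also $1/n\le\eta\bar a$. The log-Sobolev inequality now gives
\[\frac{H'}{nd}\le\tau\bar a\Big[-c\,\frac H{nd}+C(\vartheta^2+\eta)\Big].\]
Since $\tau\bar a\ge cn^{-6/5}$, we obtain on $[0,t_1]$
\begin{equation}\label{eq:decay}
\frac{H(t)}{nd}\le H_0\,e^{-ct/n^{6/5}}+C(\vartheta^2+\eta).
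\end{equation}

\emph{Conclusion.} Choose the constants in the theorem so that the last term in~\eqref{eq:decay} is at most $1$. Then $t_1$ is $R$-regular with strict inequalities, as is the time $0$. Since $\sigma_t$ and $\E\|Y_t\|^2$ are continuous, every time is $R$-regular and~\eqref{eq:decay} holds for all $t\ge0$. By Talagrand's inequality and the bound on $Q$,
\[\Er(Y_t)\le C\big(e^{-ct/n^{6/5}}+\vartheta+\sqrt\eta\big).\]
Here $\sqrt\eta\le Cn^{-1/11}$. By Theorem~\ref{thm:limit}, $\Er(X_m)\le\Er(Y_{m/d})+1/n$ for all $m\le t_*d$ once $d\ge d_0$.
\end{proof}

\subsection{Bias at other step sizes}\label{sec:lower}

We show that a cloud close to $\pi$ must move. To remove the fast translations and dilations, we follow a centered and rescaled particle.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_1:=t_0+[\tau\bar a(1+T)]^{-1}\le t_0+n^{4/5}/\tau$. All time integrals below are over $[t_0,t_1]$. Set
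\[e:=n^{-1/2}+\max_{t_0\le t\le t_1}\Er_1(Y_t),\qquad\epsilon_n:=\sqrt\tau+1/\ell,\qquad\Jc:=\Jc(\pi).\]
By Theorem~\ref{thm:limit}, it suffices to prove
\begin{equation}\label{eq:lowergoal}
e\ge c\,\frac{|T-1|}{T+1}\Jc^{3/2}-C\epsilon_n.
\end{equation}
Since $\Jc\le L$, we may assume that $\Jc>0$ and that $e$ and $\tau$ are smaller than a constant of our choice.

At each time in $[t_0,t_1]$ there is a random variable $x\sim\pi$ with $\|y^1-x\|_{L^2}\le e\sqrt d$, and $\|\bar y-\mu_\pi\|_{L^2}\le e\sqrt d$. By exchangeability,
\[\sigma^2=\frac{n\,\E|y^1-\bar y|^2}{(n-1)d},\qquad q=\frac{n\,\E[(y^1-\bar y)\cdot\nabla U(y^1)]}{(n-1)d}.\]
Since $\E[(x-\mu_\pi)\cdot\nabla U(x)]=d$, we get $|\sigma-\sigma_\pi|+|q-1|\le Ce$. All these times are therefore $R$-regular for some $R=R(L,\alpha)$, and $T_\sigma=T(1+O(1/\ell))$.

\emph{The defect is small on average.} It\^o's formula applied to~\eqref{eq:SDE} gives
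\begin{equation}\label{eq:logsigma}
\frac1\tau\frac d{dt}\log\sigma=-\beta+\frac{\nu-aq}{\sigma^2}
\end{equation}
and
\[\frac1\tau\frac d{dt}\frac{\sum_i\E U(y^i)}{(n-1)d}\le-a_0h-\beta q+C\Big(\nu+\frac{\nu_0}n\Big).\]
Let $\Phi:=\sum_i\E U(y^i)/((n-1)d)-\log\sigma$. Subtracting and using Proposition~\ref{prop:coeff},
\[\Phi'/\tau\le-a_0h-\beta(q-1)+C(a+\nu+\nu_0/n)\le-cD+C\tau D+C(1+T)\bar a.\]
The values of $\Phi$ at two regular times differ by at most $C$. As $\tau$ is small, we conclude that $\int\tau D\,dt\le C$. Proposition~\ref{prop:coeff}(c) gives
\[|\nu-Ta|\le C\big(T\bar a/\ell+\sqrt{T\bar a\,\tau D}+\tau D\big).\]
By the Cauchy--Schwarz inequality and the choice of $t_1$,
\begin{equation}\label{eq:integrals}
\int\tau|\nu-Ta|\,dt\le C\epsilon_n,\qquad\int\tau a\,dt\asymp\frac1{1+T},\qquad\int\tau(a+\nu)\,dt\le C,\qquad\int\tau a\sqrt h\,dt\le C\sqrt{\bar a}.
\end{equation}

\emph{A test function.} Let $\delta:=\sqrt\Jc/(2L)\le1$ and $f(x):=\E\,U(x+\delta\xi)$ with $\xi\sim\Nor(0,I_d)$. Then $\nabla f$ is $L$-Lipschitz, $|\nabla f-\nabla U|\le L\delta\sqrt d$ and $|\Delta f|\le Ld$. Moreover $\Delta f(x)=\delta^{-1}\E[\xi\cdot\nabla U(x+\delta\xi)]$ is $(L\sqrt d/\delta)$-Lipschitz. Define
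\[\Jc_f:=\frac1d\int\nabla f\cdot\Big(\nabla U-\frac{x-\mu_\pi}{\sigma_\pi^2}\Big)d\pi.\]
With $U$ in place of $f$ this expression equals $\Jc$. Hence $|\Jc_f-\Jc|\le L\delta\sqrt\Jc=\Jc/2$.

Let $\lambda:=\sigma_\pi/\sigma$, $\hat y:=\mu_\pi+\lambda(y^1-\bar y)$ and $\Psi:=\E f(\hat y)/d$. By~\eqref{eq:SDE} and~\eqref{eq:logsigma}, neither $a_0$ nor $\beta$ appears in the equation for $\hat y$. Writing $\bar G:=\frac1n\sum_i\nabla U(y^i)$, It\^o's formula gives
\begin{align*}
\frac{\Psi'}\tau={}&-\frac{a\lambda}d\,\E\big[\nabla f(\hat y)\cdot(\nabla U(y^1)-\bar G)\big]+\frac{aq-\nu}{\sigma^2d}\,\E\big[\nabla f(\hat y)\cdot(\hat y-\mu_\pi)\big]\\
&+\frac{n-1}n\,\frac{\nu\lambda^2}d\,\E\Delta f(\hat y).
\end{align*}
We have $\|\hat y-x\|_{L^2}\le Ce\sqrt d$ and $\E|\bar G|^2=hd$. Replace $\hat y$ and $y^1$ by $x$, and $(\lambda,q,\sigma)$ by $(1,1,\sigma_\pi)$. Since $\int\Delta f\,d\pi=\int\nabla f\cdot\nabla U\,d\pi$, we obtain
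\[\big|\Psi'/\tau-(\nu-a)\Jc_f\big|\le C(a+\nu)\,e/\delta+Ca\sqrt h.\]
On the other hand, $|\Psi-\frac1d\int f\,d\pi|\le Ce$ at both $t_0$ and $t_1$. Integrating and using~\eqref{eq:integrals},
\[c\,\Jc\,\frac{|T-1|}{T+1}\le\frac{Ce}\delta+C\epsilon_n.\]
Multiplying by $\delta$ proves~\eqref{eq:lowergoal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\tau_n/\tau_c\to1$, apply Theorem~\ref{thm:upper}(ii) and~\eqref{eq:empirical}. Otherwise $|T-1|/(T+1)$ is bounded below along a subsequence of $n$. For even $d$ take the Gaussian target with $\Jc=1/6$ described above. For large $n$ in the subsequence, the bound of Theorem~\ref{thm:lower} exceeds a fixed $c_1>0$. Given $t_0$, the times at which the maximum is attained have a limit point $t\ge t_0$ as $d\to\infty$. The two estimates of Theorem~\ref{thm:limit} then give $\limsup_d\sup_U\Er_1(X_{\lfloor td\rfloor})\ge c_1$. As $t_0$ is arbitrary, the limit in the corollary is not zero. By~\eqref{eq:empirical} the same holds for $\Er$.
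\end{proof}

\appendix

\section{One-dimensional estimates}\label{app:1d}

Given $z$, we write $u_j:=(z-p_j)/b$. We use repeatedly the identity
\begin{equation}\label{eq:meanshift}
\sum_j\kappa(u_j)(p_j-z)=b^2N'(z).
\end{equation}
At $z=p_i+\iota b\zeta$ we have $\sum_j\kappa(u_j)\ge e^{-\zeta^2/2}$. Jensen's inequality for the function $e^{u^2/4}$, with weights proportional to $\kappa(u_j)$, therefore gives
\begin{equation}\label{eq:jensen}
\Big(\frac{bN'(z)}{N(z)}\Big)^2\le2\zeta^2+4\log\sum_je^{-u_j^2/4}\le2\zeta^2+4\ell.
\end{equation}

\subsection{Deterministic bounds}

\begin{lemma}\label{lem:det}
For every $p\in\R^n$ the following hold.
\begin{enumerate}[(a)]
\item $K$ has nonnegative entries and row sums at most $1$. Its operator norm is at most $C$, and $\|K\|^2\le\tr K$.
\item $\sum_i(1-(K\one)_i)\le C(1+|p|_\infty)$.
\item $|r_i|\le C\sqrt\ell/b$ and $|(Kp)_i-p_i(K\one)_i|\le C\eta$.
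\item $\sum_i(Kp)_i=\sum_ip_i(K\one)_i+b^2\sum_ir_i$. Changing one coordinate of $p$ changes $\sum_ir_i$ by at most $C\sqrt\ell/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence of (a) is clear, and (c) follows from~\eqref{eq:meanshift} and~\eqref{eq:jensen}.

\emph{KDRW.} Cut $\R$ into intervals of length $b$. If one of them contains $k$ of the points, then $N\ge e^{-1/2}k$ on it. So the sum of $1/N(p_i)$ over the points in any one interval is at most $2$. Since $1-(K\one)_i=N_0/N(p_i)$, this gives (b). With $u_{ij}=(p_i-p_j)/b$, it also gives
\begin{equation}\label{eq:column}
\sum_i\frac{(1+|u_{ij}|)\kappa(u_{ij})}{N(p_i)}\le C.
\end{equation}
Thus the column sums of $K$ are bounded, and so is its operator norm. Since $K_{ij}\le K_{ii}$, we have $\|K\|^2\le\tr K$. The identity in (d) is~\eqref{eq:meanshift}. If $\tilde r_i$ is the value of $r_i$ after deleting a point $j\ne i$, then
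\[r_i-\tilde r_i=\frac{\kappa'(u_{ij})/b-\kappa(u_{ij})\tilde r_i}{N(p_i)}.\]
By (c) and~\eqref{eq:column}, deleting or inserting a point changes $\sum_ir_i$ by at most $C\sqrt\ell/b$.

\emph{RRW.} Here $K_{ij}=(\sqrt{2\pi}b)^{-1}\int\kappa(u_i)\kappa(u_j)/N\,dz$, so $K$ is symmetric with eigenvalues in $[0,1]$. This gives (a). Also $\sum_ir_i=(\sqrt{2\pi}b)^{-1}\int(1-N_0/N)N'\,dz=0$, which together with symmetry gives (d). Finally,
\[\sum_i(1-(K\one)_i)=\frac1{\sqrt{2\pi}b}\int\frac{N_0(N-N_0)}N\,dz\le2(1+|p|_\infty)+n\,\mathbb P(|\zeta|\ge1/b),\]
where we bound the integrand by $N_0$ for $|z|\le1+|p|_\infty$ and by $N-N_0$ elsewhere.
\end{proof}

\subsection{The critical step size}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
Let $\varphi$ be the density of $\Nor(0,\sigma^2)$. Condition on $p_1=x$ and on $\zeta$, and put $z=x+\iota b\zeta$. Then $w_1=\E_\zeta\tilde w$, where
\[b\tilde w=\frac{\sum_j\psi_j}{N(z)},\qquad\psi_j:=\kappa'(u_j)+\frac{b\,p_j}{\sigma^2}\kappa(u_j).\]
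By~\eqref{eq:meanshift} we also have
\begin{equation}\label{eq:wtilde}
\tilde w=\Big(1+\frac{b^2}{\sigma^2}\Big)\frac{N'}N+\frac z{\sigma^2}\Big(1-\frac{N_0}N\Big).
\end{equation}
By~\eqref{eq:jensen}, all quantities below are bounded by polynomials in $n$, $|x|$ and $|\zeta|$. The regions $|x|>\ell$ and $|\zeta|>\ell$ thus contribute $O(n^{-10})$, which is smaller than each error term we record. We assume from now on that $|x|,|\zeta|\le\ell$.

If $|f(u)|\le Ce^{-u^2/8}$, then
\begin{equation}\label{eq:local}
(n-1)\,\E f(u_2)=(n-1)b\int f(u)\varphi(z-bu)\,du=nb\varphi(x)\Big(\int f+O(b\ell^2)\Big).
\end{equation}
Indeed, $\varphi(z-bu)/\varphi(x)$ is $1+O(b\ell^2)$ for $|u|\le\ell$, and is at most $e^{Cb\ell|u|}$ otherwise. Define
\[\Lambda:=1+\sqrt{2\pi}\,nb\varphi(x),\qquad\Lambda_z:=1+(n-1)\E\kappa(u_2)=\Lambda(1+O(b\ell^2)),\qquad\Theta:=1-\frac{N(z)}{\Lambda_z}.\]
We have $|\psi_j|\le Ce^{-u_j^2/4}$. For $j\ge2$ the $\psi_j$ are independent, and they are centered by Gaussian integration by parts. Rosenthal's inequality and~\eqref{eq:local} give, for each fixed $k$,
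\[\Big\|\sum_j\psi_j\Big\|_{L^k}\le C\Lambda^{1/2},\qquad\|\Theta\|_{L^k}\le C\Lambda^{-1/2},\qquad\Big\|\sum_je^{-u_j^2/4}\Big\|_{L^k}\le C\Lambda.\]
The last bound, with~\eqref{eq:jensen}, \eqref{eq:wtilde} and $\log y\le y$, gives $\|b\tilde w\|_{L^k}\le C(1+|\zeta|)\Lambda^{1/2}$. We now use the exact expansion $1/N=(1+\Theta+\Theta^2)/\Lambda_z+\Theta^3/N$. Since $\kappa(u_1)/N\le1$, H\"older's inequality yields
\[
\Big|\E\frac{\kappa(u_1)}{N}-\frac{\kappa(u_1)}{\Lambda_z}\Big|\le C\Lambda^{-3/2},\qquad
\Big\|b\tilde w-\frac1{\Lambda_z}\sum_{j\ge2}\psi_j\Big\|_{L^2}\le\frac{C(1+|\zeta|)}\Lambda.
\]

Next we average over $\zeta$. Let $\kappa_\iota(u):=\E\kappa(u+\iota\zeta)=(1+\iota)^{-1/2}e^{-u^2/(2+2\iota)}$. For $j\ge2$ the variables $\E_\zeta\psi_j=\kappa_\iota'(u)+bp_j\kappa_\iota(u)/\sigma^2$, with $u=(x-p_j)/b$, are independent and centered. Their variances are given by~\eqref{eq:local} with $\zeta=0$. We obtain $|\E[w_1\mid x]|\le C/(b\Lambda)$ and
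\begin{align*}
\E[K_{11}\mid x]&=\frac{\kappa_\iota(0)}\Lambda\big(1+O(b\ell^2+\Lambda^{-1/2})\big),\\
b^2\,\E[w_1^2\mid x]&=\frac{\int(\kappa_\iota')^2}{\sqrt{2\pi}\,\Lambda}\big(1+O(b\ell^2+\Lambda^{-1/2})\big).
\end{align*}

It remains to average over $x$. Write $\Lambda-1=e^{(x_0^2-x^2)/(2\sigma^2)}$, where $x_0\asymp\sqrt\ell$. Then
\[\sqrt{2\pi}\,nb\,\E\Lambda^{-k}=\int(\Lambda-1)\Lambda^{-k}dx.\]
For $k=1$ the integrand lies in $[1/2,1]$ when $|x|\le x_0$, and is at most $e^{-cx_0(|x|-x_0)}$ otherwise. For $k=3/2$ it is at most $e^{-cx_0||x|-x_0|}$ everywhere. Hence $\E\Lambda^{-1}\asymp\bar a$ and $\E\Lambda^{-3/2}\le C\bar a/\ell$. This proves the bounds on $a_*$, $\chi_*$ and $\E p_1w_1$. Since $\int(\kappa_\iota')^2=(1+\iota)^{-3/2}\sqrt\pi/2$, it also gives
\[\tau_*=\frac{2\sqrt{2\pi}\,\kappa_\iota(0)}{\int(\kappa_\iota')^2}\,b^2\big(1+O(1/\ell)\big)=4\sqrt2\,(1+\iota)\,b^2\big(1+O(1/\ell)\big).\qedhere\]
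\end{proof}

\subsection{The coefficients}

\begin{proof}[Proof of Proposition~\ref{prop:coeff}]
Let $(p,s)\sim\Nor(0,\Gamma_t)$. Then $Pp\sim\Nor(0,\sigma^2P)$ and $s=(q/\sigma^2)Pp+s'$, where $s'$ is independent of $Pp$ and has covariance $(g-q^2/\sigma^2)P+nhJ$. The coefficients do not involve $Jp$, so we may take $p\sim\Nor(0,\sigma^2I_n)$ independent of $s'$. With $w$ as in Definition~\ref{def:calibrated},
\begin{equation}\label{eq:decomp}
v=w+y+Ks',\qquad y:=\frac{q-1}{\sigma^2}KPp-\frac1{\sigma^2}KJp.
\end{equation}
By Lemma~\ref{lem:det}(a),
\begin{equation}\label{eq:y}
\E|y|^2\le C\big(n(q-1)^2+1\big),\qquad\E|Ks'|^2\le n(ga_*+h).
\end{equation}

(a) We have $a=\E K_{11}-\E K_{12}$ and $0\le\E K_{12}\le1/(n-1)$, so $a=a_*(1+O(\eta))$. By Lemma~\ref{lem:det}(b), $a_0=\E(K\one)_1\in[1-C\sqrt\ell/n,1]$.

(b) Gaussian integration by parts gives $\E[Pp\cdot v]=(n-1)(\sigma^2\beta+aq)$. On the other hand, $Jp$ and $s'$ are centered and independent of $Pp$. So~\eqref{eq:decomp} gives
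\begin{equation}\label{eq:virial}
\frac{\E[Pp\cdot v]}{n-1}=\omega_1(q-1)+\beta_2,\qquad\omega_1:=\frac{\E[Pp\cdot KPp]}{(n-1)\sigma^2},\qquad\beta_2:=\frac{\E[Pp\cdot w]}{n-1}.
\end{equation}
Lemma~\ref{lem:det}(b) and (c), applied to the vector $Pp$, show that $\omega_1=1+O(\eta)$. Next,
\[\E[Pp\cdot w]=n\,\E p_1w_1-\sigma^{-2}\E[Jp\cdot KJp],\]
and the last term is at most $1$ in absolute value. By Proposition~\ref{prop:tau}, $|\beta_2|\le C\ell\bar a/b$. We take $\omega=\omega_1-a$ and $\beta_1=\beta_2-a$. Then $\beta_1^2\le C\eta\bar a\,\ell^2/(nb^4)\le C\eta\bar a$.

(c) and (d). By definition $\nu=\tau\chi/2$ and $\nu_0=\tau\E|Jv|^2/2$, where $\chi:=\E|Pv|^2/(n-1)$. We first show that little of $w$ is shared by all the particles. By Lemma~\ref{lem:det}(b) and (d),
\[\sum_iw_i=\Big(1+\frac{b^2}{\sigma^2}\Big)\sum_ir_i+\frac1{\sigma^2}\sum_ip_i+O(1+|p|_\infty^2).\]
The sum $\sum_ir_i$ is odd in $p$, hence centered. By the Efron--Stein inequality its variance is at most $Cn\ell/b^2$. Therefore
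\[\E|Jw|^2\le C\ell/b^2\le C\eta n\chi_*,\qquad\frac{\E|Pw|^2}{n-1}=\chi_*(1+O(\eta)).\]
We have $ga_*+1/n\le C\eta^2\chi_*$. So~\eqref{eq:decomp}, \eqref{eq:y} and the triangle inequality give
\[|\sqrt\chi-\sqrt{\chi_*}|\le C(\eta\sqrt{\chi_*}+\sqrt D),\qquad\E|Jv|^2\le Cn(\eta\chi_*+D).\]
Since $\tau\chi_*/2=T_\sigma a_*$, this proves (d) and the first bound in (c).

For the second bound, note that $PKs'$ is orthogonal in $L^2$ to every function of $p$. Hence~\eqref{eq:y} gives $\sqrt\chi\ge\frac12\sqrt{\chi_*}-C|q-1|$. By~\eqref{eq:virial} and the Cauchy--Schwarz inequality, $|q-1|\le C(\sqrt\chi+|\beta_2|)$. Finally $|\beta_2|\le C\ell\sqrt{\bar a}\sqrt{\chi_*}$, and $\ell\sqrt{\bar a}\to0$. Together these imply $\chi\ge c\chi_*$.
\end{proof}

\section{Entropy balance identity}\label{app:entropy}

We use the chain rule in Wasserstein space~\cite[Chapter 10]{AGS}, in the following form. Suppose that $\rho_t$ has finite second moment and solves a continuity equation, and that the velocity and $\nabla\log\rho_t$ both lie in $L^2(\rho_t\,dt)$. If $V$ has bounded Hessian, then $\int(\log\rho_t+V)\,d\rho_t$ is absolutely continuous, and its derivative is the $L^2(\rho_t)$ inner product of the velocity with $\nabla\log\rho_t+\nabla V$.

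\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Suppose first that $\nabla\log\rho_t\in L^2(\rho_t\,dt)$. By It\^o's formula, $\rho_t$ solves the continuity equation with velocity $\E[f_t\mid Z_t]-\Sigma_t\nabla\log\rho_t$, and the claim is the chain rule.

To verify the supposition, add to $Z$ an independent matrix, constant in time, with i.i.d.\ $\Nor(0,\delta)$ entries. The new process is of the same form, and its law $\rho_t^\delta$ has Fisher information at most $nd/\delta$. The chain rule with $V=0$ and Young's inequality bound $\int_0^{t_1}\int\|\nabla\log\rho_t^\delta\|^2d\rho_t^\delta\,dt$ uniformly in $\delta\le1$, because the entropy is bounded below in terms of the second moment. Lower semicontinuity of the Fisher information as $\delta\to0$ completes the proof.
\end{proof}

\section{Proof of the high-dimensional limit}\label{app:limit}

In this appendix constants may depend on $n,b_0,\eps,\tau(\cdot),L,t_*$, but not on $d$ or $U$. We use two matrix inequalities. For Hilbert--Schmidt operators, $\||M|-|M'|\|\le\sqrt2\,\|M-M'\|$, where $|M|=(M^*M)^{1/2}$~\cite{AY}. For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|^2\le\tr|M-M'|$~\cite{PS}.

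\subsection{Lipschitz estimates and well-posedness}

Let $\theta$ be uniform on $\Sph^{d-1}$ and $\xi\sim\Nor(0,I_d/d)$. Write $F=(A,B,S)$ and $F(X):=F(\Gamma(X))$, and set
\[u(X,\xi):=\tau(\hat\sigma(X))\,v(X\xi,G(X)\xi),\qquad V(X):=A(X)G(X)+B(X)X.\]
The vector $(X\xi,G(X)\xi)$ has law $\Nor(0,\Gamma(X))$. Hence $S(X)^2=\E[uu^\top]$, and Gaussian integration by parts gives $V(X)=d\,\E[u(X,\xi)\xi^\top]$. For $\omega=\theta$ or $\omega=\xi$, the coordinates of $\sqrt d\,\omega$ are orthonormal in $L^2$. Bessel's inequality gives, for every random vector $f\in\R^n$,
\begin{equation}\label{eq:bessel}
\|\E[f\omega^\top]\|_d\le\|f\|_{L^2}/d.
\end{equation}

\begin{lemma}\label{lem:lip}
If $(p,s)$ and $(p',s')$ are centered and jointly Gaussian, with covariances $\Gamma$ and $\Gamma'$, then
\begin{equation}\label{eq:lip1}
\|F(\Gamma)-F(\Gamma')\|^2\le C(1+\tr\Gamma')\,\E\big[|p-p'|^2+|s-s'|^2\big].
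\end{equation}
In particular $\|F(\Gamma)-F(\Gamma')\|^2\le C(1+\tr\Gamma')\|\Gamma-\Gamma'\|$. Moreover, for deterministic $X,Y$ and $\omega\in\{\theta,\xi\}$,
\begin{equation}\label{eq:lip2}
\|u(X,\omega)-u(Y,\omega)\|_{L^2}+\|V(X)-V(Y)\|_d+\|S(X)-S(Y)\|\le C(1+\|Y\|_d)\|X-Y\|_d.
\end{equation}
\end{lemma}

\begin{proof}
The values of $K$, $v$ and $\partial_pv$ at $(p,s)$ and $(p',s')$ differ by at most $C(1+|s'|)(|p-p'|+|s-s'|)$, and $|\sigma-\sigma'|\le\|p-p'\|_{L^2}$. Fourth moments of linear functions of a Gaussian vector, or of $\theta$, are controlled by second moments. This proves the bounds for $A$, $B$ and $u$. The matrix $S$ is the absolute value of the operator $y\mapsto\tau(\sigma)\,y\cdot v$ from $\R^n$ to $L^2$, so its bounds follow from~\cite{AY}. The bound for $V$ follows from~\eqref{eq:bessel}. The H\"older bound follows from~\eqref{eq:lip1} and~\cite{PS}, by applying $\Gamma^{1/2}$ and $\Gamma'^{1/2}$ to the same standard Gaussian vector.
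\end{proof}

\begin{lemma}\label{lem:wp}
Equation~\eqref{eq:MV} has a unique solution with locally bounded second moment, and its rows are exchangeable. With $F_t:=F(\Gamma_t)$, for each fixed $k$ and $t,t'\le t_*+2$,
\[\|F_t\|+\E\|Y_t\|_d^k\le C,\qquad\|F_t-F_{t'}\|^2+\E\|Y_t-Y_{t'}\|_d^2\le C|t-t'|,\qquad\E\|\Gamma(Y_t)-\Gamma_t\|^2\le C/d.\]
\end{lemma}

\begin{proof}
For random $Y,Y'$, the expected Gram matrix of the rows of $Y,G(Y),Y',G(Y')$, divided by $d$, is the covariance of a Gaussian coupling. So~\eqref{eq:lip1} gives
\begin{equation}\label{eq:lip3}
\|F(\E\Gamma(Y))-F(\E\Gamma(Y'))\|^2\le C(1+\E\|Y'\|_d^2)\,\E\|Y-Y'\|_d^2.
\end{equation}
Picard iteration on the path $t\mapsto F_t$ yields a unique local solution, which is exchangeable by uniqueness. If $(p,s)\sim\Nor(0,\Gamma_t)$, then $A_ts+B_tp$ is the orthogonal projection of $\tau v(p,s)$ onto linear functions. Hence
\[\E\|A_tG(Y_t)+B_tY_t\|_d^2+\|S_t\|^2\le2\tau^2\E|v|^2\le C(1+\E\|Y_t\|_d^2).\]
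By Gr\"onwall's inequality the solution is global and $F_t$ is bounded on the given interval. The bounds on moments and increments of $Y$ are then standard, and~\eqref{eq:lip3} gives the bound on the increments of $F$.

The coefficients are deterministic and bounded, so $Y_t$ is a $C$-Lipschitz function of $Y_0$ and of $W$ in the Cameron--Martin norm. Each entry of $\Gamma(Y)$ has gradient at most $C(1+\|Y\|_d)/\sqrt d$. The last bound follows from the Gaussian Poincar\'e inequality.
\end{proof}

\subsection{Coupling over a block of steps}

We first bound the moments of the scheme. Split each increment into its conditional mean, which is controlled by~\eqref{eq:bessel}, and a martingale difference. Burkholder's inequality in Hilbert space gives, for $k\ge2$ and $m\le(t_*+2)d$,
\[\big(\E\|X_m-X_0\|_d^k\big)^{2/k}\le\frac Cd\sum_{j<m}\|u(X_j,\theta_j)\|_{L^k}^2\le\frac Cd\sum_{j<m}\big(1+\E\|X_j\|_d^k\big)^{2/k}.\]
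By Gr\"onwall's inequality, for any initial configuration,
\begin{equation}\label{eq:moments}
\big(\E\|X_m-X_0\|_d^k\big)^{2/k}\le C\,\frac md\,\big(1+\E\|X_0\|_d^k\big)^{2/k}.
\end{equation}

Let $M:=\lceil d^{2/3}\rceil\ge n$ and $\delta:=M/d\asymp d^{-1/3}$. The scalar velocity depends on the direction only through $2n$ linear functionals. The remaining coordinates of the direction supply Gaussian noise, as the next lemma makes precise.

\begin{lemma}\label{lem:block}
Start the scheme from a deterministic $X$, and let $C_X:=C(1+\|X\|_d)^4$. On an extension of the probability space there is a matrix $\Xi\in\R^{n\times d}$ with i.i.d.\ $\Nor(0,1)$ entries such that
\[X_M-X=-\delta V(X)+\sqrt\delta\,S(X)\,\Xi+\mathcal R,\qquad\|\E\mathcal R\|_d\le C_X\delta^{3/2},\qquad\E\|\mathcal R\|_d^2\le C_X\delta^2.\]
\end{lemma}

\begin{proof}
Write $\theta_m=\xi_m/|\xi_m|$ with $\xi_m$ independent copies of $\xi$, and set $u_m:=u(X,\xi_m)$. Let $\Pi$ be the orthogonal projection of $\R^d$ onto the span of the rows of $X$ and $G(X)$. It has rank at most $2n$, and $u_m$ depends only on $\Pi\xi_m$. With further independent copies $\hat\xi_m$, let $\xi'_m:=(I_d-\Pi)\xi_m+\Pi\hat\xi_m$. The $\xi_m'$ are independent copies of $\xi$, and they are independent of all the $u_m$. We decompose
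\[X-X_M=\sum_{m<M}f_m\theta_m^\top+\sum_{m<M}u_m(\xi_m-\xi_m')^\top+\sum_{m<M}u_m\xi_m'^\top,\qquad f_m:=u(X_m,\theta_m)-|\xi_m|u_m.\]

\emph{First sum.} We have
\[\big|u(X,\theta_m)-|\xi_m|u_m\big|\le C\big||\xi_m|-1\big|\,(1+|\xi_m|)\,(1+|X\theta_m|+|G(X)\theta_m|)^2.\]
Together with~\eqref{eq:lip2} and~\eqref{eq:moments}, this gives $\E|f_m|^2\le C_X(\delta+1/d)\le C_X\delta$. By~\eqref{eq:bessel}, the conditional means add up to a term of mean square at most $C_X\delta^3$ in the norm $\|\cdot\|_d$. The martingale part has mean square at most $C_XM\delta/d=C_X\delta^2$.

\emph{Second sum.} Its terms are i.i.d.\ with mean $V(X)/d$. Since $\xi_m-\xi_m'=\Pi(\xi_m-\hat\xi_m)$, each has mean square at most $C_X/d^2$ in the norm $\|\cdot\|_d$. So the sum equals $\delta V(X)$ plus a centered term of mean square at most $C_X\delta/d$.

\emph{Third sum.} Let $\mathcal U\in\R^{n\times M}$ have columns $u_m$, and let $\Xi'\in\R^{M\times d}$ have rows $\sqrt d\,\xi_m'$. Choose a measurable polar decomposition $\mathcal U=(\mathcal U\mathcal U^\top)^{1/2}O$ with $OO^\top=I_n$. Then $\Xi:=-O\Xi'$ has i.i.d.\ $\Nor(0,1)$ entries and is independent of $\mathcal U$. The sum equals $-\sqrt\delta\,(\mathcal U\mathcal U^\top/M)^{1/2}\,\Xi$. Replacing the square root by $S(X)$ produces a centered error. By~\cite{PS}, its mean square is
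\[\delta\,\E\big\|(\mathcal U\mathcal U^\top/M)^{1/2}-S(X)\big\|^2\le C\delta\,\E\big\|\mathcal U\mathcal U^\top/M-S(X)^2\big\|\le C_X\delta M^{-1/2}\le C_X\delta^2.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:wp}, only the coupling remains. Apply Lemma~\ref{lem:block} to successive blocks, conditionally on the past. This produces independent matrices $\Xi_k$. Using independent Brownian bridges, construct $W$ with increment $\sqrt\delta\,\Xi_k$ over $[k\delta,(k+1)\delta]$, and let $Y$ solve~\eqref{eq:MV} with this $W$.

Fix $t=k\delta\le t_*$. Lemmas~\ref{lem:lip} and~\ref{lem:wp} give $\E\|F(Y_t)-F_t\|^4\le C/d$. Freeze the integrands in~\eqref{eq:MV} at time $t$, and then replace $F_t$ by $F(Y_t)$. Since $d^{-1/2}\le\delta$, the increment bounds in Lemma~\ref{lem:wp} yield
\[Y_{t+\delta}-Y_t=-\delta V(Y_t)+\sqrt\delta\,S(Y_t)\,\Xi_k+\mathcal R'.\]
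Here $\mathcal R'$ is the sum of a time integral of mean square at most $C\delta^3$ and a stochastic integral of mean square at most $C\delta^2$.

Let $e_k:=\E\|X_{kM}-Y_{k\delta}\|_d^2$. We have $\|Y_t\|_d^2\le C+C\|\Gamma(Y_t)-\Gamma_t\|$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:wp} and~\eqref{eq:moments},
\[\E\big[(1+\|Y_t\|_d)^2\|X_{kM}-Y_t\|_d^2\big]\le Ce_k+Cd^{-1/2}.\]
Now subtract the two block expansions and apply~\eqref{eq:lip2}. The increment of $X-Y$ over the block has a conditional mean of mean square at most $C\delta^2(e_k+\delta)$, and a conditionally centered part of mean square at most $C\delta(e_k+\delta)$. Therefore
\[e_{k+1}\le(1+C\delta)e_k+C\delta^2.\]
Since $e_0=0$, we get $e_k\le C\delta\le Cd^{-1/3}$. Times between multiples of $\delta$ are covered by~\eqref{eq:moments} and Lemma~\ref{lem:wp}.
\end{proof}

\end{document}
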